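# How many partitions can aggregated estimating equations tolerate?

Claude

*Autonomous unpublished manuscript*

Aggregated estimating equation estimation replaces each subset of a massive data set by the root of its estimating equation and the derivative at that root. We ask how much any aggregation rule can recover from such summaries. We allow $r\ge1$ derivatives to be saved, and we allow the $K$ subsets to have $m$ well-separated sizes of order $n$, each used by a fixed fraction of the subsets. The $N$ observations are i.i.d., the score is smooth and strongly monotone with bounded derivatives and bounded, nondegenerate noise, and $K$ grows at most polynomially in $n$.

We construct pairs of distributions whose summaries agree up to any prescribed power of $1/n$ in total variation, although their parameters differ by order $n^{-mq}$, where $q=\lfloor r/2\rfloor+1$. Every rule therefore has worst-case error at least of order $N^{-1/2}+n^{-mq}$. For a scalar parameter and odd $r$, a new estimator attains this rate, so root-$N$ estimation is possible exactly when $K=O(n^{m(r+1)-1})$. The rate is also sharp in every fixed dimension when $m=1$ or $r=1$. With equal sizes and one derivative, some rule is uniformly asymptotically equivalent to the full-data estimator if and only if $K=o(n)$.

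Keywords and phrases: Aggregation, Divide-and-conquer, Edgeworth expansion, Estimating equation, Hermite interpolation, Minimax lower bound.

## 1. INTRODUCTION

In data cubes and data streams, the raw records are often deleted once they have been compressed. Lin and Xi [7] proposed keeping, for each of $K$ subsets of size $n$, the estimating equation (EE) estimate and the derivative of the equation at that estimate. Their aggregated EE (AEE) estimator solves the sum of the linearized equations. They proved that it is asymptotically equivalent to the full-data estimator when $K=O(n^\gamma)$, under a condition that allows at best $\gamma<1/3$.

Later work has enlarged this range for particular estimators. Simple and weighted averages tolerate $K$ up to about $n$ [2, 10, 16, 17]. A bias correction computed within each subset [16], or a round of gradient evaluations [15], raises the range to about $n^2$, but both need more from the raw data than the AEE summary. These results leave open whether a better use of the same summaries could do as well.

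The existing impossibility results concern other questions. Shamir, Srebro and Zhang [13] bound the accuracy of specific averaging rules. Salehkaleybar, Sharifnassab and Golestani [11] restrict the number of bits in a message. Jenkinson Alvarez [5] shows that finitely many derivatives cannot give exact updates of logistic regression. The closest lower bound that we know is due to Liu and Ihler [8]. It quantifies the second-order information loss of any combination of local maximum likelihood estimates in a known curved exponential family.

In this paper, we bound the convergence rate of all rules that use the local roots and $r$ derivatives, stored with infinite precision. The bound depends on the number $m$ of different subset sizes. Put $q=\lfloor r/2\rfloor+1$. Summing Taylor polynomials leaves a bias of order $n^{-q}$, and classical extrapolation across sizes reduces it to order $n^{-(q+m-1)}$. We show that no rule has worst-case error of smaller order than $n^{-mq}$. For a scalar parameter and odd $r$, we also construct a rule with error of order $N^{-1/2}+n^{-mq}$. In that case the gains from derivatives and from sizes multiply. For example, with three derivatives and three sizes, the classical argument gives the root-$N$ rate for $K=O(n^7)$, while the true limit is $K=O(n^{11})$. These are worst-case statements for i.i.d. data and polynomially growing $K$, under the conditions in Section 4.

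Section 2 reviews Taylor aggregation, and Section 3 introduces the new estimator. Section 4 states the lower and upper bounds, and Section 5 converts them into limits on $K$. Section 6 discusses what remains open. The proofs are in the Appendix.

## 2. AGGREGATION OF TAYLOR POLYNOMIALS

Let $z_1,\dots,z_N$ be i.i.d. with law $P$. Given a score $\psi(z,\beta)\in\mathbb R^p$, the parameter $\beta_0=\beta_0(P)\in\mathbb R^p$ solves $E\psi(z,\beta)=0$. Write $\hat\beta_N$ for the EE estimator from all the data.

The indices are split in advance into $K$ subsets, of which $K_i$ have size $n_i$, where $n=n_1<\dots<n_m$. Throughout,
$$h=n^{-1/2},\qquad c_i=n/n_i,\qquad q=\lfloor r/2\rfloor+1,\qquad D=2mq .$$
Let $M_k(\beta)$ be the average of $\psi(z,\beta)$ over the $k$th subset, and let $\hat\beta_k$ be its root. The *summary of order $r$* is
$$S_k=\big(\hat\beta_k,\ \partial^\alpha M_k(\hat\beta_k):1\le|\alpha|\le r\big).$$
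An *aggregation rule* is any measurable function of $S_1,\dots,S_K$. It may also depend on $\psi$ and on the subset sizes.

The summary determines the Taylor polynomial $F_k$ of $M_k$ of degree $r$ at $\hat\beta_k$. Choose weights satisfying
$$\sum_{i=1}^m w_i=1,\qquad \sum_{i=1}^m w_ic_i^{\,l}=0\quad(q\le l\le q+m-2), \tag{1}$$
and put
$$F(\beta)=\sum_{i=1}^m\frac{w_i}{K_i}\sum_{k\text{ of size }n_i}F_k(\beta).$$
The *Taylor estimator* $\check\beta$ is the zero of $F$ within distance $n^{-1/4}$ of $\hat\beta_1$. If there is no unique such zero, set $\check\beta=\hat\beta_1$. For $r=m=1$, the equation $F=0$ is the AEE equation of [7]. The weights (1) are those of the generalized jackknife [12]; see also [1]. We use this combination of known devices as a benchmark.

## 3. THE MOMENT-MATCHING ESTIMATOR

In this section, $p=1$, $r$ is odd, and $M_k$ is a decreasing bijection of $\mathbb R$. Thus $D=m(r+1)$. Given a pilot estimate $t$, define
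$$Y_k(s)=h^{-1}M_k(t+hs),\qquad W_k=Y_k^{-1}.$$
By the rule for differentiating an inverse, $S_k$ and $t$ determine $W_k(0),\dots,W_k^{(r)}(0)$. Moreover,
$$P\{W_k(u)>s\}=P\{Y_k(s)>u\}. \tag{2}$$
So the summaries carry information on the distribution function of $Y_k(s)$ and its first $r$ derivatives at $u=0$. With $m$ sizes, this gives $D$ numbers for each $s$. We use them to fit $D$ cumulants of the score, the first of which is the population estimating function.

Let $\kappa_a(\beta)$ be the $a$th cumulant of $\psi(z,\beta)$. The quantities to be fitted are
$$\theta^*_{ab}=h^{a+b-2}\kappa_a^{(b)}(t)/b!,\qquad a\ge1,\quad b\ge0,\quad a+b\le D .$$
Let $\Phi$ be the standard normal distribution function. For an array $\theta$ with these indices, and with $\theta_{11}<0<\theta_{20}$, define the Edgeworth approximation (see [3]) and its moments by
$$\Psi_c(u,s;\theta)=\sum_{\nu=0}^{D-2}\frac1{\nu!}\Big\{\sum_{a+b\ge3}\frac{c^{a-1}\theta_{ab}s^b}{a!}(-\partial_u)^a\Big\}^{\nu}\,\Phi\Big(\frac{\theta_{10}+\theta_{11}s-u}{\sqrt{c\,\theta_{20}}}\Big),$$
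$$\Lambda_{c,l}(u;\theta)=\int_{\mathbb R} l s^{l-1}\{\Psi_c(u,s;\theta)-1(s<0)\}\,ds .$$
Integration by parts gives $\Lambda_{c,l}=-\int s^l\partial_s\Psi_c\,ds$. The substitution $y=\theta_{10}+\theta_{11}s-u$ then shows that $\Lambda_{c,l}$ is a polynomial in $u$ of bounded degree, with coefficients smooth in $(c,\theta)$. Set
$$\Lambda(\theta)=\big(\partial_u^j\Lambda_{c_i,l}(0;\theta):\ 1\le i\le m,\ 0\le j\le r,\ 1\le l\le D+r\big).$$
With the constant $B$ of Section 4, let $\Theta_h$ be the set defined by
$$|\theta_{10}|\le1,\quad -B\le\theta_{11}\le-1/B,\quad 1/(2B)\le\theta_{20}\le2B^2,\quad |\theta_{ab}|\le h^{1/2}\ \ (a+b\ge3).$$
The estimator is computed as follows.

1. **Pilot.** Average $\hat\beta_k$ over $\lfloor K_1/2\rfloor$ subsets of size $n_1$ to obtain $t$, and set these subsets aside.
2. **Moments.** Form $\hat\Lambda$, whose $(i,j,l)$ entry is the average of $\partial_u^j\{W_k(u)^l\}|_{u=0}$ over the remaining subsets of size $n_i$.
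3. **Matching.** Let $\hat\theta$ be a measurable minimizer of $\|\hat\Lambda-\Lambda(\theta)\|$ over $\Theta_h$.
4. **Root.** Return $\tilde\beta=t+h\hat s$, where $\hat s$ is the zero of $\sum_b\hat\theta_{1b}s^b$ in $[-2B,2B]$.

For large $n$, the last polynomial has slope at most $-2/(3B)$ on this interval, so $\hat s$ exists and is unique. The procedure does not use the form of $\psi$.

## 4. ASYMPTOTIC PROPERTIES

Fix positive integers $p,r,m$ and constants $B\ge p+4$ and $\delta>0$. Let $\mathcal P$ be the class of pairs $(\psi,P)$ satisfying the following conditions.

(C1) The score is measurable in $z$ and $3D$ times continuously differentiable in $\beta$. Its derivatives of orders $1,\dots,3D$ have operator norm at most $B$.

(C2) $-v^T\partial_\beta\psi(z,\beta)v\ge\|v\|^2/B$ for all $z,\beta,v$.

(C3) $\|\psi(z,\beta_0)\|\le B$ almost surely, and $\operatorname{Var}\psi(z,\beta_0)\ge I_p/B$.

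We assume the following about the partition in all our results.

(C4) $n\to\infty$ and $K\to\infty$, with $n_m\le n/\delta$, $n_{i+1}\ge(1+\delta)n_i$ and $K_i\ge\delta K$.

Condition (C2) ensures that all roots exist and are unique, and that
$$\|\hat\beta_k-\beta_0\|\le B\|M_k(\beta_0)\|. \tag{3}$$
Condition (C4) gives $N\asymp nK$. All $O_P$ and $o_P$ statements are uniform over $\mathcal P$.

**Theorem 4.1.** *For every $A>0$, there are a score $\psi$, a law $P_0$ and a constant $c>0$ with the following property. For all large $n$, there is a law $P_1$, depending on $n_1,\dots,n_m$, such that $(\psi,P_0),(\psi,P_1)\in\mathcal P$,*
$$\|\beta_0(P_1)-\beta_0(P_0)\|\ge c\,n^{-mq},$$
*and, for each of the $m$ sizes, the laws of $S_k$ under $P_0$ and $P_1$ are within $n^{-A}$ in total variation.*

The idea is simplest for one size and $p=1$. Replacing $M_k$ near its root by $M_k+\varepsilon M_k^{2q}$ leaves $S_k$ unchanged, but moves the expectation at $\beta_0$ by order $\varepsilon n^{-q}$. The modified function is no longer an average of i.i.d. terms. The proof finds a change in the law of one record that has such an effect on the averages, to any prescribed accuracy and for all $m$ sizes at once. The resulting models also satisfy Conditions (C1)–(C6) of [7], by (3) and because their derivative matrices are diagonal.

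**Theorem 4.2.** *Suppose that $K=O(n^\gamma)$ for some fixed $\gamma$. There are a score $\psi$ and a constant $c>0$ such that, for all large $n$, every aggregation rule $T$ satisfies*
$$\sup_{P:\,(\psi,P)\in\mathcal P}P\big\{\|T-\beta_0\|\ge c\,(N^{-1/2}+n^{-mq})\big\}\ge\tfrac14 .$$

The next theorem shows that the exponent $mq$ is attained.

**Theorem 4.3.** *If $p=1$ and $r$ is odd, then $\tilde\beta-\beta_0=O_P(N^{-1/2}+n^{-mq})$.*

We also record the behaviour of the benchmark. Its proof is a standard bias expansion.

**Proposition 4.4.** *For all $p,r,m$, we have $\check\beta-\beta_0=O_P(N^{-1/2}+n^{-(q+m-1)})$. If $m=1$, then $\check\beta-\hat\beta_N=O_P(n^{-q})+o_P(N^{-1/2})$.*

## 5. THE NUMBER OF PARTITIONS

The exponents $q+m-1$ and $mq$ coincide when $m=1$ or $r=1$. The results above therefore give the following limits.

**Theorem 5.1.** *Assume (C4), and let $K=O(n^\gamma)$ for some fixed $\gamma$.*

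1. *Suppose that $p=1$ and $r$ is odd, or that $m=1$, or that $r=1$. The minimax rate in probability over $\mathcal P$ is $N^{-1/2}+n^{-mq}$. In particular, a rule with $T-\beta_0=O_P(N^{-1/2})$ exists if and only if $K=O(n^{2mq-1})$.*
2. *Suppose that $m=1$. A rule with $T-\hat\beta_N=o_P(N^{-1/2})$ exists if and only if $K=o(n^{2q-1})$.*

Take $r=m=1$, as in [7]. On $\mathcal P$, the AEE estimator is asymptotically equivalent to $\hat\beta_N$ when $K=o(n)$, and no other use of its summaries has a wider range. With equal sizes, second derivatives extend the range to $K=o(n^3)$, and third derivatives extend it no further. Table 1 shows the effect of unequal sizes.

*Table 1. Largest $\gamma$ for which $K\asymp n^\gamma$ permits the root-$N$ rate when $p=1$. The guarantee of Proposition 4.4 is in parentheses.*

| | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|
| $r=1$ | 1 (1) | 3 (3) | 5 (5) |
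| $r=3$ | 3 (3) | 7 (5) | 11 (7) |
| $r=5$ | 5 (5) | 11 (7) | 17 (9) |

## 6. CONCLUSIONS AND DISCUSSIONS

Compression to a root and $r$ derivatives leaves a worst-case uncertainty of order at least $n^{-mq}$, which polynomially many subsets cannot remove. Equal subset sizes are usually adopted for convenience, but they give the smallest exponent. For a scalar parameter and odd $r$, each additional size raises the admissible exponent of $K$ by $r+1$ without enlarging any summary.

The lower bound uses a constructed score, which is a polynomial near $\beta_0$ of degree depending on $\gamma$. A particular model, such as a correctly specified likelihood, may allow more partitions, and so may other summaries. Theorem 4.3 gives a rate only. We do not claim that $\tilde\beta$ has the full-data asymptotic variance, and its constants may be large.

When $m\ge2$ and $r\ge2$, we have not determined the exact exponent for $p\ge2$ or for even $r$. In those cases our results place it between $q+m-1$ and $mq$.

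## APPENDIX A. PROOFS

Positive constants $c$ and $C$ do not depend on $n$, $K$ or the member of $\mathcal P$. By (C4), $(c_1,\dots,c_m)$ stays in a compact set of tuples with distinct positive entries. On polynomials in one variable, write $\mathcal H_t=\exp(t\partial^2/2)$, so that $\mathcal H_t^{-1}=\mathcal H_{-t}$. The following lemma is the source of the exponent $mq$ in both the lower and the upper bound.

**Lemma A.1.** *Let $t_1,\dots,t_m$ be distinct positive numbers. The map*
$$g\mapsto\big(\partial^j\mathcal H_{-t_i}g(0):1\le i\le m,\ 0\le j<2q\big)$$
*is a bijection from the polynomials of degree less than $D$ onto $\mathbb R^D$. The unique monic polynomial $g$ of degree $D$ that is mapped to zero satisfies $g(0)=(D-1)!!\prod_i t_i^q$.*

*Proof.* For $\nu=0,1$, put $a_\nu(t)=\partial^\nu\mathcal H_tg(0)$. Then $a_\nu^{(l)}(t)=2^{-l}\partial^{2l+\nu}\mathcal H_tg(0)$. If $g$ is mapped to zero, both $a_0$ and $a_1$ have a zero of order at least $q$ at each $-t_i$.

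If $\deg g<D$, both have degree less than $mq$, so they vanish. Then all derivatives of $g$ at $0$ vanish, which proves bijectivity. If $g$ is monic of degree $D$, the leading term of $a_0$ is $(D-1)!!\,t^{mq}$. Hence $a_0(t)=(D-1)!!\prod_i(t+t_i)^q$, and $g(0)=a_0(0)$. □

*Proof of Theorem 4.1.* We may assume that $A$ is an integer and that $r=2q-1$. We may also assume $p=1$. For larger $p$, append the equations $\psi_j=z'_j-\beta_j$, where the $z_j'$ are independent symmetric signs under both laws.

We construct a path of laws along which the subset averages move almost entirely within level sets of the summary. The use of a vector field to track a path of densities follows Moser [9].

**Step 1: the model.** Put $d=2A+2q+2$ and $L=2d+2A+5$. Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(\beta)=\beta$ for $|\beta|\le3$. For a record $z=(z_0,\dots,z_d)$ in $\mathcal Z=[-1,1]\times[-\eta,\eta]^d$, let
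$$\psi(z,\beta)=z_0-\beta+\sum_{k=1}^d z_k\chi(\beta)^k .$$
Choose $\eta$ so small that the last sum and its first $3D$ derivatives are bounded by $1/20$. For $x\in\mathcal Z$, the root $b(x)$ of $\psi(x,\cdot)$ is smooth in $x$, has the sign of $x_0$, and satisfies
$$|x_0|/2\le|b(x)|\le2|x_0|. \tag{4}$$
Near this root, $\psi(x,\beta)$ equals the polynomial
$$u(x,\beta)=-\beta+\sum_{k=0}^dx_k\beta^k .$$
If $X$ is the mean of the records in a subset, its estimating function is $\psi(X,\cdot)$. Its summary is therefore a smooth function $S(X)$. Likewise $\beta_0=b(\mu)$, where $\mu=Ez$.

Let $P_0$ have a density $f_0\in C^\infty(\mathbb R^{d+1})$ supported in $\mathcal Z$, with mean zero and $\operatorname{Var}z_0\ge1/2$. Consider densities $f=f_0(1+\pi)$, where $\pi$ is a polynomial of degree at most $L$ with $\int\pi f_0=0$. The Gram matrix of the monomials under $f_0$ is nonsingular. Hence the moments of orders $1,\dots,L$, and so also the cumulants of these orders, are smooth coordinates for $\pi$ near $0$.

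Restrict $\pi$ to a small compact neighbourhood $\mathcal N$ of $0$, with $|\pi|\le1/2$ on $\mathcal Z$. Then (C1)–(C3) hold, since $\operatorname{Var}\psi\ge(1/2-1/20)^2>1/5$. The function $\Gamma(\xi)=\log Ee^{\xi\cdot z}$ is analytic on a fixed complex neighbourhood of $0$. After shrinking $\mathcal N$, the map $\nabla\Gamma$ has an analytic local inverse $\xi(x)$ on a fixed complex ball about $0$, and $\mu$ lies in the concentric ball of half the radius. The estimates below are uniform over $\mathcal N$.

**Step 2: one polynomial for all sizes.** Let $X$ be the mean of $n_i$ records. For a polynomial $v$ on $\mathbb R^{d+1}$, define $\mathcal E_iv$ by
$$E\{v(X)e^{n_i\xi\cdot X}\}=(\mathcal E_iv)(\nabla\Gamma(\xi))\,e^{n_i\Gamma(\xi)}. \tag{5}$$
Expand $v$ about $x=\nabla\Gamma(\xi)$ and use $1/n_i=c_ih^2$. This gives $\mathcal E_i=\sum_\alpha C_{i\alpha}(x,h)(h\partial_x)^\alpha$, where
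$$\sum_\alpha C_{i\alpha}(x,h)y^\alpha=\exp\Big\{\sum_{|\alpha|\ge2}c_i^{|\alpha|-1}h^{|\alpha|-2}\,(\partial^\alpha\Gamma)(\xi(x))\frac{y^\alpha}{\alpha!}\Big\}. \tag{6}$$
Each $C_{i\alpha}$ is polynomial in $h$ and analytic in $x$.

We apply $\mathcal E_i$ to functions of $(x,\beta)$, holding $\beta$ fixed. Use the coordinates
$$w=u(x,\beta)/h,\qquad \zeta=(x_1-\mu_1,\dots,x_d-\mu_d,\beta).$$
Then $x$ is a polynomial in $(hw,\zeta)$, and
$$h\partial_{x_0}=\partial_w,\qquad h\partial_{x_k}=\beta^k\partial_w+h\partial_{\zeta_k}\quad(1\le k\le d).$$
For the moment, treat $h$ as a formal variable and $c_i$ as a constant. We obtain $\mathcal E_i=\sum_{k\ge0}h^k\mathcal E_{ik}$, where each $\mathcal E_{ik}$ acts on polynomials in $w$ with coefficients in the power series ring $\mathbb R[[\zeta]]$. Three properties follow from (6).

- (a) $\mathcal E_{i0}=\mathcal H_{c_i\sigma^2(\zeta)}$, acting on $w$. Here $\sigma^2(\zeta)$ is the quadratic form of $\nabla^2\Gamma(\xi(x))$ at $(1,\beta,\dots,\beta^d)$, evaluated at $u=0$. Its constant term is bounded away from zero.
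- (b) $\mathcal E_{ik}$ raises the degree in $w$ by at most $k$, because $w$ enters the coefficients only through $hw$.
- (c) $\mathcal E_i$ preserves the ideal $(h,\zeta)^L$, because $\partial_w$ and $h\partial_{\zeta_k}$ do.

We now construct $G=\sum_kh^kG_k$ and $H_i=\sum_kh^kH_{ik}$ such that
$$\mathcal E_iH_i=G\quad\text{and}\quad w^{2q}\text{ divides }H_i,\qquad i=1,\dots,m. \tag{7}$$
The bijection in Lemma A.1 remains valid over $\mathbb R[[\zeta]]$ with $t_i=c_i\sigma^2(\zeta)$, because its determinant has a nonzero constant term. Let $G_0$ be the monic polynomial of degree $D$ for which every $H_{i0}=\mathcal E_{i0}^{-1}G_0$ is divisible by $w^{2q}$. For $k\ge1$, the lemma gives a unique $G_k$ of degree less than $D$ for which every
$$H_{ik}=\mathcal E_{i0}^{-1}\Big(G_k-\sum_{j=1}^k\mathcal E_{ij}H_{i,k-j}\Big)$$
is divisible by $w^{2q}$. This proves (7). By (b) and induction, $\deg_wH_{ik}\le D+k$. Lemma A.1 also gives
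$$G_0|_{w=0,\zeta=0}\ge c>0. \tag{8}$$

Delete from $G$ and $H_i$ all terms of total degree at least $L$ in $(h,\zeta)$, keeping the same names. Return to $h=n^{-1/2}$ and define
$$g(x,\beta)=h^DG(w,\zeta,h),\qquad v_i(x,\beta)=h^DH_i(w,\zeta,h).$$
A term $h^{D+k}w^j$ equals $h^{D+k-j}u^j$, and $j\le D+k$. Thus $g$ and $v_i$ are polynomials in $(x,\beta)$ whose degrees and coefficients are bounded uniformly in $n$. Their coefficients are smooth in $\pi$, and $u^{2q}$ divides $v_i$. Let $\mathbf g(x)$ and $V_i(x)$ be their vectors of coefficients of $\beta^0,\dots,\beta^d$.

By (7) and (c), for each $w$ the difference $\mathcal E_iH_i-G$ now vanishes to order $L$ at $(h,\zeta)=0$. It is a finite sum of polynomials in $(w,\zeta,h)$ times analytic functions of $(hw,\zeta)$. Taylor's theorem therefore bounds it by $C(1+|w|)^C(h+\|\zeta\|)^L$ when $|hw|+\|\zeta\|$ is small.

Suppose that $|\mu_0|\le h$. Take complex $\xi$ and $\beta$ with $\|\xi\|\le h\log n$ and $|\beta|\le h$, and let $x=\nabla\Gamma(\xi)$. Then $|w|\le C\log n$ and $\|\zeta\|\le Ch\log n$, so the preceding bound is at most $Ch^{L-1}$. Cauchy's estimate in $\beta$ yields
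$$\big\|(\mathcal E_iV_i-\mathbf g)(\nabla\Gamma(\xi))\big\|\le Ch^{L-1-d},\qquad\|\xi\|\le h\log n. \tag{9}$$

**Step 3: the path of laws.** Starting from $\pi=0$, solve the following ordinary differential equation in the cumulant coordinates:
$$\frac{d}{d\varepsilon}\partial^\alpha\Gamma(0)=\partial_\xi^\alpha\{\xi\cdot\mathbf g(\nabla\Gamma(\xi))\}\big|_{\xi=0},\qquad1\le|\alpha|\le L. \tag{10}$$
Here $\mathbf g$ and $\Gamma$ are those of the current law. The right side is smooth in $\pi$ and bounded uniformly in $n$. Hence the solution stays in $\mathcal N$ on an interval $[0,\varepsilon_0]$, where $\varepsilon_0>0$ does not depend on $n$. Let $P_1$ be the law at $\varepsilon_0$.

By (10), $d\mu_0/d\varepsilon=h^DG(\mu_0/h,0,h)$. This is $O(h^D)$ as long as $|\mu_0|\le h$. Since $D\ge2$, it follows for large $n$ that $\mu_0=O(h^D)$ on the whole path, so (9) applies throughout. By (8), the derivative is at least $h^D\{c-O(h)\}$. In view of (4),
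$$\beta_0(P_0)=0,\qquad\beta_0(P_1)\ge ch^D=cn^{-mq}. \tag{11}$$

**Step 4: the subset mean follows $V_i$.** Fix $i$ and write $V=V_i$. Let $\bar f$ be the density of $X$ at time $\varepsilon$. It is smooth and supported in $\mathcal Z$. Put
$$R=\partial_\varepsilon\bar f+\operatorname{div}(V\bar f).$$
By (5) and integration by parts,
$$\int e^{n_i\xi\cdot x}R(x)\,dx=n_i\big\{\partial_\varepsilon\Gamma(\xi)-\xi\cdot(\mathcal E_iV)(\nabla\Gamma(\xi))\big\}e^{n_i\Gamma(\xi)}. \tag{12}$$
Equation (10) gives $\partial_\varepsilon\Gamma(\xi)=\xi\cdot\mathbf g(\nabla\Gamma(\xi))+O(\|\xi\|^{L+1})$. Take $\xi=\mathrm i\omega$ with $\omega$ real. For $\|\omega\|\le h\log n$, (9) shows that (12) is $O(h^{L-3-d})$.

For the other frequencies, let $\phi$ be the characteristic function of one record. Uniformly over $\mathcal N$,
$$|\phi(\omega)|\le(1+c\|\omega\|^2)^{-1}.$$
This follows near zero from the nonsingular covariance, near infinity from the smoothness of $f$, and in between from compactness. When $V(X)$ is expanded, each monomial involves a bounded number of records. So the left side of (12) is at most $Cn(1+\|\omega\|)|\phi(\omega)|^{n_i-C}$ in modulus for every real $\omega$. Its squared integral over $\|\omega\|>h\log n$ is smaller than every power of $h$.

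In Plancherel's identity, the frequency $n_i\omega$ contributes a factor $n_i^{(d+1)/2}$ to the $L^2$ norm. Since $R$ is supported in $\mathcal Z$,
$$\|R\|_1\le C\|R\|_2\le Ch^{L-2d-4}. \tag{13}$$

**Step 5: the summary barely moves.** Identify a vector in $\mathbb R^{d+1}$ with the polynomial in $\beta$ having those coefficients. Let $U(x)$ be the Taylor polynomial of $V(x)$ of degree $2q-1$ at $\beta=b(x)$.

The polynomial $v_i(x,\cdot)$ vanishes to order at least $2q$ at $b(x)$. Hence $U(x)$ is also the Taylor polynomial of $V(x)-v_i(x,\cdot)$. This difference is $\beta^{d+1}$ times a polynomial in $(x,\beta)$ with bounded coefficients. By (4),
$$\|U(x)\|+\|\nabla U(x)\|\le C|x_0|^{d+1-2q}\quad\text{on }\mathcal Z .$$
The records are bounded and $|\mu_0|\le h$, so $E|X_0|^k\le C_kh^k$. The same holds if one record is replaced by an arbitrary point of $\mathcal Z$. Differentiating one factor of the convolution that defines $\bar f$ therefore gives $\int|x_0|^k\|\nabla\bar f\|\le C_knh^k$. Consequently,
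$$\|\operatorname{div}(U\bar f)\|_1\le Ch^{d-2q-1}. \tag{14}$$

The polynomial $V(x)-U(x)$ vanishes to order at least $2q$ at $b(x)$. Adding a small multiple of it to $u(x,\cdot)$ changes neither that root nor the first $2q-1$ derivatives there. Thus $(V-U)\cdot\nabla S=0$. For any smooth $\varphi$ with $|\varphi|\le1$, integration by parts now gives
$$\frac d{d\varepsilon}\int\varphi(S)\bar f=\int\varphi(S)\{R-\operatorname{div}(U\bar f)\}.$$
By (13), (14) and the choice of $d$ and $L$, the right side is $O(h^{2A+1})$. Integrate over $[0,\varepsilon_0]$ and take the supremum over $\varphi$. The total variation distance is then at most $n^{-A}$ for large $n$. Together with (11), this proves the theorem. □

*Proof of Theorem 4.2.* We use Le Cam's two-point bound [6; 14, Chapter 2]. If two laws of the observations are within $1/2$ in total variation, then under one of them any estimator errs by at least half the parameter distance with probability at least $1/4$.

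Apply Theorem 4.1 with $A>\gamma$. The joint laws of the summaries are within $Kn^{-A}\to0$, which gives the bound of order $n^{-mq}$.

For the same score, compare $P_0$ with the law given by $\pi(z)=z_0/(2\sqrt N)$. The chi-squared divergence of the full samples is at most $e^{1/4}-1$, so their total variation distance is below $1/2$. By (4), the parameters differ by at least $1/(8\sqrt N)$. Taking the larger of the two bounds completes the proof. □

Theorem 4.3 requires two more lemmas. In both, $p=1$ and $r=2q-1$.

**Lemma A.2.** *Let $t$ be nonrandom with $|t-\beta_0|\le h/B$. For large $n$, we have $\theta^*\in\Theta_h$. For a subset of size $n_i$, and for $0\le j\le r$ and $1\le l\le D+r$, the variable $\partial_u^j\{W_k(u)^l\}|_{u=0}$ has bounded variance and has mean*
$$\partial_u^j\Lambda_{c_i,l}(0;\theta^*)+O(h^{D-1}).$$

*Proof.* The first claim follows from (C1)–(C3), since $\theta^*_{ab}=O(h)$ for $a+b\ge3$. Drop the index $k$ and the argument $\theta^*$.

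By (C1) and (C2), we have $|W(u)|\le B(|Y(0)|+|u|)$ and $|W^{(j)}(u)|\le Ch^{j-1}$ for $1\le j\le3D$. Hoeffding's lemma [4] gives $Ee^{\pm Y(0)}\le C$. The variance bound follows.

The derivative of $W^l$ of order $l+D-1$ is at most $Ch^{D-1}(1+|W|)^l$. Let $J(u)$ be the expectation of the Taylor polynomial of $W^l$ at $0$ of degree $l+D-2$. This degree is at least $r$, so the required mean is $J^{(j)}(0)$. For an independent standard normal $Z$ and $|u|\le1$,
$$E\,W(u+Z)^l=E\,J(u+Z)+O(h^{D-1}). \tag{15}$$

We next compare Laplace transforms. The signed density $-\partial_u\Psi_{c_i}(u,s)$ has transform
$$\mathcal L(\lambda,s)=e^{\lambda(\theta^*_{10}+\theta^*_{11}s)+c_i\theta^*_{20}\lambda^2/2}\sum_{\nu=0}^{D-2}\frac{Q^\nu}{\nu!},\qquad Q=\sum_{a+b\ge3}\frac{c_i^{a-1}\theta^*_{ab}\lambda^as^b}{a!}.$$
Take $\operatorname{Re}\lambda=1$ if $s\ge0$, and $\operatorname{Re}\lambda=-1$ otherwise. With $\rho=|\lambda|+|s|\ge1$, we claim that
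$$|Ee^{\lambda Y(s)}-\mathcal L(\lambda,s)|\le Ch^{D-1}\rho^Ce^{-|s|/B}. \tag{16}$$
By (C2), both $|Ee^{\lambda Y(s)}|$ and the modulus of the exponential factor in $\mathcal L$ are at most $Ce^{-|s|/B}$. This proves (16) when $h\rho^3>1$.

When $h\rho^3\le1$, expand
$$n_i\log E\exp\{c_ih\lambda\,\psi(z,t+hs)\}$$
to total degree $D$ in $(h\lambda,hs)$. The result is the exponent in $\mathcal L$, plus $Q$, plus $O(h^{D-1}\rho^{D+1})$. Both $Q$ and this remainder are $O(h\rho^3)$. Expanding their exponential proves (16).

On the chosen vertical line,
$$\Phi(y)-1(s<0)=\frac1{2\pi\mathrm i}\int e^{\lambda y+\lambda^2/2}\,\frac{d\lambda}\lambda .$$
Hence (16) gives, for $|u|\le1$,
$$\big|E\Phi(Y(s)-u)-E\Psi_{c_i}(u+Z,s)\big|\le Ch^{D-1}(1+|s|)^Ce^{-|s|/B}.$$
By (2), the first expectation equals $P\{W(u+Z)>s\}$. Integrating against $ls^{l-1}ds$ and using (15), we get
$$E(J-\Lambda_{c_i,l})(u+Z)=O(h^{D-1}),\qquad|u|\le1.$$
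The left side is $\mathcal H_1(J-\Lambda_{c_i,l})(u)$. The operator $\mathcal H_1$ is invertible on polynomials of bounded degree. So every coefficient of $J-\Lambda_{c_i,l}$ is $O(h^{D-1})$. □

**Lemma A.3.** *For large $n$ and all $\theta,\theta'\in\Theta_h$, we have $\|\theta-\theta'\|\le C\|\Lambda(\theta)-\Lambda(\theta')\|$.*

*Proof.* On the compact set $\Theta_0$, where $\theta_{ab}=0$ for $a+b\ge3$,
$$\Lambda_{c,1}(u)=(u-\theta_{10})/\theta_{11},\qquad\Lambda_{c,2}(u)-\Lambda_{c,1}(u)^2=c\,\theta_{20}/\theta_{11}^2.$$
Since $r\ge1$, the map $\Lambda$ is injective on $\Theta_0$.

We next show that its full differential is injective at each $\theta\in\Theta_0$. Put $y=u-\theta_{10}-\theta_{11}s$, and let $\varphi_v$ be the $N(0,v)$ density. The derivative of $\Psi_c$ in a direction $\dot\theta$ is
$$\dot\Psi_c=\sum_{a,b}\frac{\dot\theta_{ab}s^b}{a!}(-c\,\partial_u)^{a-1}\varphi_{c\theta_{20}}(y).$$
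The Hermite identity $(-v\partial)^k\varphi_v=\varphi_v\mathcal H_{-v}y^k$ turns this into
$$\dot\Psi_c=\varphi_{c\theta_{20}}(y)\,\mathcal H_{-c\theta_{20}}g_s(u),\qquad g_s(u)=\sum_{a,b}\frac{\dot\theta_{ab}s^b}{a!}\Big(\frac y{\theta_{20}}\Big)^{a-1}.$$
The polynomial $g_s(u)$ does not depend on $c$, and its total degree in $(u,s)$ is less than $D$.

For $j\le r$, the function $\partial_u^j\dot\Psi_{c_i}(0,s)$ is thus a Gaussian in $s$ times a polynomial of degree at most $D+r-1$. If the differential annihilates $\dot\theta$, this function is orthogonal to $1,s,\dots,s^{D+r-1}$, so it is zero. Therefore $\mathcal H_{-c_i\theta_{20}}g_s$ has a zero of order at least $2q$ at $u=0$, for every $i$ and $s$. Lemma A.1 gives $g_s=0$ for all $s$, and hence $\dot\theta=0$.

If the lemma failed, there would be $h\to0$ and distinct $\theta,\theta'\in\Theta_h$ with $\|\Lambda(\theta)-\Lambda(\theta')\|/\|\theta-\theta'\|\to0$. Pass to a subsequence along which $\theta$, $\theta'$, the $c_i$ and the normalized difference $(\theta-\theta')/\|\theta-\theta'\|$ converge. The limits of $\theta$ and $\theta'$ lie in $\Theta_0$ and coincide by injectivity. The limit of the normalized difference is then a unit vector in the kernel of the differential, a contradiction. □

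*Proof of Theorem 4.3.* By (3) and a Taylor expansion, each $\hat\beta_k$ has bias and variance $O(1/n)$. Thus $t-\beta_0=O_P(N^{-1/2}+n^{-1})$, and $|t-\beta_0|\le h/B$ with probability tending to one. Condition on such a value of $t$, which is independent of the remaining subsets.

Lemma A.2 gives $\hat\Lambda-\Lambda(\theta^*)=O_P(K^{-1/2}+h^{D-1})$. By Lemma A.3 and the definition of $\hat\theta$,
$$\|\hat\theta-\theta^*\|\le2C\|\hat\Lambda-\Lambda(\theta^*)\|=O_P(K^{-1/2}+h^{D-1}).$$
Let $s_0=(\beta_0-t)/h$. Expanding $\kappa_1(\beta_0)=0$ about $t$ gives $\sum_b\theta^*_{1b}s_0^b=O(h^{D-1})$. The fitted polynomial has slope at most $-2/(3B)$, so $\hat s-s_0=O_P(K^{-1/2}+h^{D-1})$. Multiplying by $h$ proves the theorem. □

*Proof of Proposition 4.4.* Put $e=q+m-1$. The system (1) has a generalized Vandermonde matrix with distinct positive nodes, so the weights exist and are bounded.

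Fix a subset. Let $\Delta$ collect the centred variables $\partial^\alpha M_k(\beta_0)-E\partial^\alpha M_k(\beta_0)$ for $|\alpha|<2e$. It is bounded, and $E\|\Delta\|^{2e}=O(n^{-e})$. Put $y=\hat\beta_k-\beta_0$ and $\dot M=E\partial_\beta\psi(z,\beta_0)$. By (3), $\|y\|\le B\|\Delta\|$.

Expand $M_k(\hat\beta_k)=0$ about $\beta_0$. This expresses $y$ as $-\dot M^{-1}M_k(\beta_0)$, plus terms of degree at least two in $(y,\Delta)$, plus $O(\|\Delta\|^{2e})$. By repeated substitution, $y$ is a polynomial in $\Delta$ without constant term, up to $O(\|\Delta\|^{2e})$.

Let $R_k=M_k(\beta_0)-F_k(\beta_0)$. Taylor's formula of degree $r$ is exact on polynomials of degree $r$. So there are numerical constants $C_\alpha$ such that
$$R_k=\sum_{r<|\alpha|<2e}C_\alpha\,\partial^\alpha M_k(\beta_0)\,y^\alpha+O(\|\Delta\|^{2e}).$$
A monomial of degree $j$ in centred sample means has an expectation that is polynomial in $1/n_i$, with no power below $\lceil j/2\rceil$. Hence
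$$ER_k=\sum_{l=q}^{e-1}a_ln_i^{-l}+O(n^{-e}),$$
where the $a_l$ do not depend on $i$. Also $E\|R_k\|^2=O(n^{-2})$. By (1),
$$F(\beta_0)=\sum_i\frac{w_i}{K_i}\sum_{k\text{ of size }n_i}M_k(\beta_0)+O_P(n^{-e}+K^{-1/2}n^{-1}).$$
In particular, $F(\beta_0)=O_P(N^{-1/2}+n^{-e})$.

On the ball defining $\check\beta$, we have $\partial F=\dot M+o_P(1)$ uniformly, and the centre is within $O_P(h)$ of $\beta_0$. With probability tending to one, $-F$ is therefore strongly monotone on the ball and has a unique zero there. Moreover,
$$\check\beta-\beta_0=-\{\dot M+o_P(1)\}^{-1}F(\beta_0).$$
This proves the first claim. For $m=1$, the leading term of $F(\beta_0)$ is the full-data average score. Comparison with the same linearization of $\hat\beta_N$ proves the second. □

*Proof of Theorem 5.1.* Part 1 follows from Theorems 4.2 and 4.3 and Proposition 4.4, since $N\asymp nK$. Sufficiency in Part 2 follows from Proposition 4.4.

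For necessity, suppose that $K\ge cn^{2q-1}$ along a subsequence. Take the pair in Theorem 4.1 with $A>\gamma$, and consider first coordinates only. By (11), $\beta_0(P_0)=0$ and $\beta_0(P_1)\ge2a/\sqrt N$ for a constant $a>0$.

Under both sequences of laws, linearization and the Lindeberg theorem show that $\sqrt N(\hat\beta_N-\beta_0)$ is asymptotically centred normal, with variance bounded away from zero and infinity. If $T-\hat\beta_N=o_P(N^{-1/2})$, then along the subsequence
$$\limsup P_0(\sqrt N\,T>a)<\tfrac12<\liminf P_1(\sqrt N\,T>a).$$
But these two probabilities differ by at most $Kn^{-A}\to0$, a contradiction. □
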